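# Finite Termination of the Gradient Sampling Algorithm without Lipschitz Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When gradient sampling is run with a fixed radius and zero tolerance, it stops only if the origin lies exactly in the convex hull of the sampled gradients. Burke, Lewis and Overton asked in 2005 when this is guaranteed to happen. We answer the question for a class containing all locally Lipschitz functions and all continuous semi-algebraic functions. With probability one, a run that never stops can accumulate only at stationary points around which the objective is monotone in some direction. It can converge only to the end of a segment on which the objective is constant. For every function in the class and almost every linear perturbation, bounded runs stop with probability one. For semi-algebraic functions with bounded level sets, the expected number of iterations is then polynomial in the inverse radius. This applies to the spectral abscissa of a generic affine matrix family, whatever the eigenvalue multiplicities. In $\mathbb R^n$, $n$ samples suffice and fewer do not. For convex functions, termination is guaranteed when the diameter of the solution set is less than the radius, and this threshold is sharp.

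## 1. Introduction

The gradient sampling (GS) algorithm minimizes a nonsmooth function $f$ by searching along the negative of the shortest convex combination of gradients drawn from a ball of radius $\epsilon$. It was designed for the spectral abscissa of a nonsymmetric matrix [4], and was first analyzed, for locally Lipschitz functions, by Burke, Lewis and Overton [5]. That paper posed five questions, three of which were settled by Kiwiel [11]. The survey [2, §3.1] records the other two as open. One asks for conditions under which the algorithm with a fixed radius terminates finitely. The other asks for a theory without Lipschitz continuity. Burke and Lin [6] took up the latter for directionally Lipschitz functions, a class that does not contain the spectral abscissa. Here we settle the termination question, in a setting that does contain it.

With a fixed radius, the known theory [11, Theorem 3.5] produces cluster points that are $\epsilon$-stationary. This does not imply termination. The iterates might approach the boundary of the $\epsilon$-stationary set, where the chance of surrounding the origin with sampled gradients vanishes. Our starting point is the stronger assertion in [6, Corollary 3(d)] that the cluster points are *exactly* stationary. The argument given there rests on a lemma about radii tending to zero, so it does not apply when the radius is fixed. We prove exact stationarity by a different method. We then show that the stationary points that sampling cannot certify are very special, and that almost every linear perturbation removes all of them.

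The method compares the law of the search direction with the law it would have for an arbitrarily large sample. It needs no bound on the gradients and no pointedness of the horizon cone. The subset counting behind the comparison is familiar from scenario optimization [7]. Our genericity statement is akin to the generic nondegeneracy theorem of Drusvyatskiy and Lewis [9], but requires no convexity. The complexity bounds in [8] concern modified algorithms with a positive tolerance, and the termination result in [10] concerns an inner bisection procedure. Both assume local Lipschitz continuity.

Section 2 introduces the function class and the exceptional points, and shows that these points are generically absent. Section 3 states the algorithm, proves the termination theorems, and examines their sharpness. Section 4 discusses what remains open.

## 2. Preliminaries

### 2.1. Notation

We write $\mathbb B$ for the closed Euclidean unit ball in $\mathbb R^n$, $B_\epsilon(x)$ for the open ball of radius $\epsilon$ about $x$, and $|U|$ for Lebesgue measure. The set of points where $f:\mathbb R^n\to\mathbb R$ is differentiable is $\mathcal D$. Except in Example 2, we assume:

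> **(AC)** $f$ is continuous and almost everywhere differentiable. For each direction $d$, it is locally absolutely continuous on almost every line parallel to $d$.

Locally Lipschitz functions satisfy (AC). So do continuous semi-algebraic functions, whose restrictions to lines are piecewise monotone and piecewise $C^1$. We use standard facts about semi-algebraic sets, including quantifier elimination, from [1].

### 2.2. Convex Hulls of Gradients

For an open ball $U$ and a point $x$, set
$$
G(U):=\operatorname{cl}\operatorname{conv}\nabla f(U\cap\mathcal D),\qquad G_0(x):=\bigcap_{\delta>0}G(B_\delta(x)).
$$
We call $x$ *stationary* if $0\in G_0(x)$. When $f$ is locally Lipschitz, $G_0(x)$ is the Clarke subdifferential $\bar\partial f(x)$. By [3, Corollary 6.1], the same is true when $f$ is directionally Lipschitz at $x$ and absolutely continuous on nearby line segments.

**Lemma 1 (Monotonicity and Sampling).** *Let $U$ be an open ball.*

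(a) *Suppose $r\in\mathbb R$ and $\langle\nabla f(y),d\rangle\le -r$ for almost every $y\in U$. Then*
$$
f(x+td)\le f(x)-tr\qquad\text{whenever } t\ge0 \text{ and } x,\ x+td\in U,
$$
*and $\langle v,d\rangle\le -r$ for all $v\in G(U)$.*

(b) *If $y^1,y^2,\dots$ are independent and uniform on $U$, then $G(U)=\operatorname{cl}\operatorname{conv}\{\nabla f(y^i)\}_{i\ge1}$ with probability one.*

*Proof.* By Fubini's theorem, on almost every line parallel to $d$ the function $f$ is locally absolutely continuous and the gradient inequality holds at almost every point in $U$. Integration gives the first claim of (a) on these lines, and continuity extends it to all lines. Dividing by $t$ and letting $t\downarrow0$ gives the gradient inequality at every point of $U\cap\mathcal D$, hence on $G(U)$.

For (b), let $\Sigma$ be the support of the law of $\nabla f(y^1)$. With probability one, the sampled gradients form a dense subset of $\Sigma$. By (a), every closed half-space containing $\Sigma$ contains $G(U)$. ∎

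### 2.3. Elusive Points

**Definition 1.** Let $\epsilon>0$. A point $\bar x$ is *$\epsilon$-elusive* if it is stationary and
$$
0\notin\operatorname{conv}\{\nabla f(y^1),\dots,\nabla f(y^{n+1})\}\quad\text{for almost every }(y^1,\dots,y^{n+1})\in B_\epsilon(\bar x)^{n+1}. \tag{1}
$$

**Lemma 2 (Geometry of Elusive Points).** *Let $\bar x$ be $\epsilon$-elusive. Then*
$$
0\in\operatorname{bd}G(U)\quad\text{for every open ball }U\text{ with }\bar x\in U\subset B_\epsilon(\bar x). \tag{2}
$$
*Moreover, $f$ is nonincreasing along some unit vector $d$ throughout $B_\epsilon(\bar x)$. In particular, $\bar x$ is not a strict local minimizer.*

*Proof.* Stationarity gives $0\in G(U)$. Sample $y^1,y^2,\dots$ from $U$. By (1) and Carathéodory's theorem, the set $C:=\operatorname{conv}\{\nabla f(y^i)\}_{i\ge1}$ omits the origin with probability one. By Lemma 1(b), $\operatorname{int}G(U)=\operatorname{int}\operatorname{cl}C\subset C$, which proves (2).

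Now let $d$ be an outward unit normal to $G(B_\epsilon(\bar x))$ at the origin, and apply Lemma 1(a) with $r=0$. ∎

For $v\in\mathbb R^n$, put $f_v:=f-\langle v,\cdot\rangle$. Define
$$
E_f:=\bigcup\{\operatorname{bd}G(U)\mid U\text{ is an open ball with rational center and radius}\}.
$$
As a countable union of boundaries of closed convex sets, $E_f$ is Lebesgue null and meager, and has Hausdorff dimension at most $n-1$.

**Proposition 1 (Generic Perturbations).** *If $v\notin E_f$, then $f_v$ has no $\epsilon$-elusive point for any $\epsilon>0$.*

*Proof.* Passing from $f$ to $f_v$ translates each $G(U)$ by $-v$. If (2) holds for $f_v$ at some $\bar x$, choosing a rational ball in (2) gives $v\in E_f$. ∎

Let $\alpha(X)$ denote the spectral abscissa of $X$, the largest real part of its eigenvalues. It is continuous and semi-algebraic.

**Proposition 2 (Generic Matrix Families).** *Fix $n,q\ge1$. For all $(A_0,\dots,A_n)\in(\mathbb R^{q\times q})^{n+1}$ outside a proper algebraic subset, the function*
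$$
f(x)=\alpha(A_0+x_1A_1+\dots+x_nA_n) \tag{3}
$$
*has no $\epsilon$-elusive point for any $\epsilon>0$.*

*Proof.* Let $\mathcal E$ be the set of tuples for which (2) holds for some $\bar x$ and some $\epsilon>0$. By Carathéodory's theorem and quantifier elimination, $\mathcal E$ is semi-algebraic.

Replacing $A_i$ by $A_i-v_iI$ for $i=1,\dots,n$ replaces $f$ by $f_v$. By the preceding proof, $\mathcal E$ therefore meets each translate of the subspace $\{(0,v_1I,\dots,v_nI)\mid v\in\mathbb R^n\}$ in a set of $n$-dimensional measure zero. So $\mathcal E$ is null by Fubini's theorem. A null semi-algebraic set lies in a proper algebraic subset. ∎

## 3. The Gradient Sampling Algorithm

We study the fixed-radius, zero-tolerance form of the algorithm in [6, 11]. For $g\ne0$, call $t>0$ *acceptable for $(x,g)$* if
$$
f\bigl(x-tg/\|g\|\bigr)<f(x)-\beta t\|g\|.
$$

---

**The GS Algorithm**

**Initialization:** Choose $x^0\in\mathcal D$, a radius $\epsilon>0$, a sample size $m\ge n$, and $\beta,\gamma\in(0,1)$.

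**For** $k=0,1,2,\dots$

1. Draw $x^{k,1},\dots,x^{k,m}$ independently and uniformly from $x^k+\epsilon\mathbb B$.
2. Let $g^k$ be the shortest vector in $\operatorname{conv}\{\nabla f(x^k),\nabla f(x^{k,1}),\dots,\nabla f(x^{k,m})\}$.
3. If $g^k=0$, terminate.
4. Let $t_k$ be the largest element of $\{1,\gamma,\gamma^2,\dots\}$ that is acceptable for $(x^k,g^k)$. Put $\hat x:=x^k-t_kg^k/\|g^k\|$.
5. If $\hat x\in\mathcal D$, set $x^{k+1}:=\hat x$. Otherwise choose $x^{k+1}\in\mathcal D$ with
$$
f(x^{k+1})<f(x^k)-\beta t_k\|g^k\|,\qquad \|x^{k+1}-\hat x\|\le\tfrac12\min\{t_k,\epsilon\}.
$$

---

**Remark 1.** All samples lie in $\mathcal D$ with probability one. The line search is finite because $\langle\nabla f(x^k),g^k\rangle\ge\|g^k\|^2$. Step 5 is possible because $f$ is continuous and $\mathcal D$ is dense. We assume that the choice there is measurable and does not depend on future samples.

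**Remark 2.** The customary sample size is $m\ge n+1$. The factor $\frac12$ in step 5 does not appear in [6, 11]. It is needed only for Theorem 1(c) and Corollary 1(c).

### 3.1. Termination

Fix $\epsilon$. For $x\in\mathcal D$, let $g(x;y^1,\dots,y^N)$ be the shortest vector in the convex hull of $\nabla f(x),\nabla f(y^1),\dots,\nabla f(y^N)$. Let $P_N(x,\cdot)$ be its law when the $y^i$ are independent and uniform on $x+\epsilon\mathbb B$. Thus $P_m(x^k,\cdot)$ is the conditional law of $g^k$ given the past.

**Lemma 3 (Comparison of Sample Sizes).** *If $N\ge m\ge n$, then $P_N(x,\Omega)\le\binom Nm P_m(x,\Omega)$ for every Borel set $\Omega$.*

*Proof.* Let $g=g(x;y^1,\dots,y^N)$. If $g\ne\nabla f(x)$, follow the ray from $\nabla f(x)$ through $g$ to its last point in the convex hull. This point lies in a face of dimension at most $n-1$, so it is a convex combination of at most $n$ of the gradients.

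In all cases, then, $g$ is a convex combination of $\nabla f(x)$ and at most $n$ sampled gradients. Hence some subsample of size $m$ produces the same vector $g$. Each fixed subsample produces a vector with law $P_m(x,\cdot)$, and a union bound finishes the proof. ∎

The next lemma is the main tool. It identifies limiting search directions even when the vectors that define them tend to zero.

**Lemma 4 (Limiting Directions).** *Let $x^j\in\mathcal D$ converge to $\bar x$. Let $\Omega_j$ be Borel sets containing the origin with $P_m(x^j,\Omega_j)\to0$. Then (1) holds at $\bar x$.*

*Moreover, let $U=B_\rho(\bar x)$ with $0<\rho\le\epsilon$, and put $r:=\operatorname{dist}(0,G(U))$. Along a subsequence, there are vectors $g^j\notin\Omega_j$ and a unit vector $d$ such that*
$$
\|g^j\|\to r,\qquad -g^j/\|g^j\|\to d,\qquad \langle v,d\rangle\le-r\quad\forall\, v\in G(U).
$$

*Proof.* Let $y^1,y^2,\dots$ be independent and uniform on $U$. For fixed $N\ge m$, a comparison of densities and Lemma 3 give
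$$
\mathbb P\bigl(g(x^j;y^1,\dots,y^N)\in\Omega_j\bigr)\le N\,\frac{|U\setminus(x^j+\epsilon\mathbb B)|}{|U|}+\Bigl(\frac{|\epsilon\mathbb B|}{|U|}\Bigr)^N\binom Nm P_m(x^j,\Omega_j).
$$
The right side tends to zero as $j\to\infty$. Choose increasing indices $j_N$ such that $x^{j_N}\in U$ and this probability is at most $2^{-N}$. Put
$$
h^N:=g(x^{j_N};y^1,\dots,y^N).
$$
By the Borel–Cantelli lemma, with probability one $h^N\notin\Omega_{j_N}$ for all large $N$. In particular $h^N\ne0$ for such $N$, so the gradients at $y^1,\dots,y^{n+1}$ do not contain the origin in their convex hull. Taking $\rho=\epsilon$ proves (1).

Now fix a realization for which this conclusion and that of Lemma 1(b) both hold. Since $h^N\in G(U)$,
$$
r\le\|h^N\|\le\operatorname{dist}\bigl(0,\operatorname{conv}\{\nabla f(y^i)\}_{i\le N}\bigr)\to r.
$$
Pass to a subsequence along which $d^N:=-h^N/\|h^N\|$ converges to a unit vector $d$. The projection theorem gives $\langle\nabla f(y^i),d^N\rangle\le-\|h^N\|$ for $i\le N$. Hence $\langle\nabla f(y^i),d\rangle\le-r$ for every $i$, and this inequality extends to $G(U)$. Take $g^{j_N}:=h^N$. ∎

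For $\delta\in(0,1]$, let $\Omega_\delta(x)$ consist of the origin and all vectors $g$ such that

- $\|g\|\ge\delta$, and
- for some $s\in[\delta,1]$, every $t\in[\gamma s,s]$ is acceptable for $(x,g)$.

These sets grow as $\delta$ decreases. Since $[\gamma s,s]$ contains a trial step,
$$
g^k\in\Omega_\delta(x^k)\quad\Longrightarrow\quad g^k=0\ \text{ or }\ f(x^{k+1})\le f(x^k)-\beta\gamma\delta^2. \tag{4}
$$
Let $\bar t$ be the largest element of $\{1,\gamma,\gamma^2,\dots\}$ that is less than $\epsilon$. Let $\Omega'(x)$ consist of the origin and all $g$ for which $\bar t$ is acceptable for $(x,g)$. Acceptability on a compact interval of steps is an open condition, so $\Omega_\delta$ and $\Omega'$ have Borel graphs.

**Lemma 5 (Local Progress).** *In each case below, there is a $\delta\in(0,1]$ such that the stated bound holds for all $x\in B_\delta(\bar x)\cap\mathcal D$.*

(a) *If $\bar x$ is not $\epsilon$-elusive, then $P_m(x,\Omega_\delta(x))\ge\delta$.*

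(b) *If $\bar x$ is stationary and $\nu>0$, then $P_m(x,\nu\mathbb B)\ge\delta$.*

(c) *If $f$ is constant on no segment of length $\bar t$ with endpoint $\bar x$, then $P_m(x,\Omega'(x))\ge\delta$.*

*Proof.* In each case, failure of the bound for every $\delta=1/j$ provides points $x^j\to\bar x$ to which Lemma 4 applies.

(a) Take $\Omega_j=\Omega_{1/j}(x^j)$. Lemma 4 gives (1), so $\bar x$ is not stationary. Choose $\rho\le\min\{\epsilon,1\}$ for which $r>0$, and put $s:=\rho/2$. With $g^j$ and $d$ from Lemma 4, Lemma 1(a) gives
$$
f(\bar x+td)\le f(\bar x)-tr\le f(\bar x)-\beta tr-(1-\beta)\gamma sr\qquad\forall\,t\in[\gamma s,s].
$$
Since $f$ is uniformly continuous on compact sets, all these $t$ are acceptable for $(x^j,g^j)$ once $j$ is large. Thus $g^j\in\Omega_j$ for large $j$, a contradiction.

(b) Take $\Omega_j=\nu\mathbb B$ and $\rho=\epsilon$. Then $r=0$, so $\nu<\|g^j\|\to0$, which is impossible.

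(c) Take $\Omega_j=\Omega'(x^j)$ and $\rho=\epsilon$. By Lemma 1(a), $t\mapsto f(\bar x+td)+tr$ is nonincreasing on $[0,\bar t\,]$. It follows that
$$
f(\bar x+\bar td)<f(\bar x)-\beta\bar tr.
$$
For $r>0$ this uses $\beta<1$, and for $r=0$ it uses the hypothesis on segments. By continuity, $g^j\in\Omega_j$ for large $j$, again a contradiction. ∎

We can now describe every run that fails to terminate.

**Theorem 1 (Nonterminating Runs).** *Let $f$ satisfy (AC). With probability one, the GS algorithm either terminates or generates an infinite sequence with the following properties.*

(a) *Every cluster point is $\epsilon$-elusive. In particular, it is stationary, it is not a strict local minimizer, and $f$ is monotone in some direction on the $\epsilon$-ball around it.*

(b) *If there is a cluster point, then $\liminf_k\|g^k\|=0$.*

(c) *If $x^k\to\bar x$, then $f$ is constant on a segment of length $\bar t$ with endpoint $\bar x$.*

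*Proof.* Consider part (a) of Lemma 5, part (b) for each $\nu=1/i$, and part (c). In each instance, the points satisfying the hypothesis are covered by countably many of the balls that the lemma supplies. On each such ball, the corresponding event for $g^k$ has conditional probability bounded away from zero.

We apply Lévy's conditional Borel–Cantelli lemma to each of these countably many balls. With probability one, whenever one of them is visited infinitely often, its event occurs at infinitely many of those visits. Fix an infinite run with this property.

If $\bar x$ is a cluster point, then $f(x^k)\downarrow f(\bar x)$. Were $\bar x$ not $\epsilon$-elusive, (4) would give a fixed decrease infinitely often. This proves the first claim in (a), and Lemma 2 gives the rest.

Since $\bar x$ is stationary, $\|g^k\|\le1/i$ occurs infinitely often for every $i$. This proves (b).

Finally, suppose that $x^k\to\bar x$ and that no segment as in (c) exists. Then $t_k\ge\bar t$ infinitely often. At those iterations $\|x^{k+1}-x^k\|\ge\bar t/2$, contradicting convergence. ∎

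**Remark 3.** Outcome (c) of [6, Theorem 5] is a convergent run on which the radius is eventually constant and $\|g^k\|$ stays bounded away from zero. Applying Theorem 1(b) from each iteration onward shows that this outcome has probability zero under (AC).

Let $S:=\{x\mid f(x)\le f(x^0)\}$, and let $T$ be the number of iterations performed.

**Theorem 2 (Finite Termination).** *Let $f$ satisfy (AC), and suppose that $S$ is bounded.*

(a) *If $S$ contains no $\epsilon$-elusive point, then $\mathbb P(T>k)\le Ce^{-ck}$ for some $C,c>0$ and all $k$.*

(b) *Suppose that $f$ is semi-algebraic and that $S$ contains no $\epsilon$-elusive point for any $\epsilon>0$. Then*
$$
\mathbb E\,T=O(\epsilon^{-\kappa})\qquad\text{as }\epsilon\downarrow0.
$$
*The exponent $\kappa$ depends only on $n$, $m$, and the number and degrees of the polynomials describing $f$.*

*Proof.* (a) By Lemma 5(a) and the compactness of $S$, there are $p,\delta>0$ such that
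$$
P_m(x,\Omega_\delta(x))\ge p\qquad\forall\,x\in S\cap\mathcal D. \tag{5}
$$
Call iteration $k$ successful if $g^k\in\Omega_\delta(x^k)$. By (4), a run has at most
$$
K:=1+\Bigl\lfloor\frac{f(x^0)-\min_Sf}{\beta\gamma\delta^2}\Bigr\rfloor
$$
successful iterations. Hence $T$ is stochastically dominated by a sum of $K$ independent geometric variables with parameter $p$. This proves (a) and gives $\mathbb E\,T\le K/p$.

(b) We show that $p$ and $\delta$ in (5) can be taken polynomial in $\epsilon$. Let $W(x,\epsilon,\delta)$ be the set of $(u^1,\dots,u^m)\in\mathbb B^m$ such that every $x+\epsilon u^i$ lies in $\mathcal D$ and
$$
g(x;x+\epsilon u^1,\dots,x+\epsilon u^m)\in\Omega_\delta(x).
$$
By quantifier elimination, these sets form a semi-algebraic family in $\mathbb R^{nm}$. So the boundary of each lies in the zero set of a nonzero polynomial of uniformly bounded degree.

By Wongkew's theorem [14], the $\rho$-neighborhood of such a zero set meets a fixed ball in volume at most $C\rho$, where $C$ depends only on the ball, the dimension and the degree. If $W(x,\epsilon,\delta)$ contains no ball of radius $\rho$, it lies within distance $\rho$ of its boundary. Its volume is then at most $C\rho$.

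Define
$$
\delta^*(\epsilon):=\sup\{\delta\in(0,1]\mid W(x,\epsilon,\delta)\text{ contains a ball of radius }\delta\text{ for all }x\in S\cap\mathcal D\}.
$$
The volume estimate, (5), and the monotonicity of $\Omega_\delta$ show that $\delta^*(\epsilon)>0$ for every $\epsilon>0$. The function $\delta^*$ is semi-algebraic. Hence $Q(\epsilon,\delta^*(\epsilon))=0$ for some nonzero polynomial $Q$ of degree at most $D$, where $D$ depends only on the quantities listed in the theorem.

After dividing $Q$ by a power of its second variable, we may assume $Q(\cdot,0)\not\equiv0$. For small $\epsilon$ and suitable $c,C>0$,
$$
c\epsilon^D\le|Q(\epsilon,0)|=|Q(\epsilon,0)-Q(\epsilon,\delta^*(\epsilon))|\le C\delta^*(\epsilon).
$$
Finally, (5) holds with $\delta=\delta^*(\epsilon)/2$ and $p$ a constant multiple of $\delta^{nm}$. The bound $\mathbb E\,T\le K/p$ gives (b) with $\kappa=D(nm+2)$. ∎

**Corollary 1 (Sufficient Conditions).** *Suppose that $S$ is bounded. The GS algorithm terminates with probability one in each of the following cases.*

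(a) *$f$ is continuous and piecewise affine, with finitely many pieces.*

(b) *$f$ is convex and $\operatorname{diam}(\operatorname{argmin}f)<\epsilon$.*

(c) *$f$ satisfies (AC), takes distinct values at distinct stationary points in $S$, and is constant on no segment of length $\bar t$ in $S$.*

*The condition on segments in (c) holds automatically when $f$ is real analytic.*

*Proof.* (a) By Lemma 1(b), $G(B_\epsilon(\bar x))$ is the convex hull of the finitely many gradients attained on subsets of $B_\epsilon(\bar x)$ of positive measure. By Carathéodory's theorem, (1) fails at every stationary point. Apply Theorem 2(a).

(b) An $\epsilon$-elusive point $\bar x$ would be a minimizer. By Lemma 2, so would every point of a segment $[\bar x,\bar x+\epsilon d]$ with $\|d\|=1$. Hence no such point exists, and Theorem 2(a) applies.

(c) By Theorem 1(a), the cluster points of an infinite run are stationary. They share one value of $f$, so the run converges. This contradicts Theorem 1(c).

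An analytic function that is constant on a segment in $S$ is constant on a line, which is impossible when $S$ is bounded. ∎

The next two results follow by combining Theorems 1 and 2 with Propositions 1 and 2.

**Corollary 2 (Generic Finite Termination).** *Let $f$ satisfy (AC), and let $v$ lie outside the null set $E_f$. Apply the GS algorithm to $f_v$, with any starting point and any parameters. With probability one, it terminates or $\|x^k\|\to\infty$. If the initial level set is bounded, then $T$ has an exponential tail. If in addition $f$ is semi-algebraic, then $\mathbb E\,T=O(\epsilon^{-\kappa})$.*

**Corollary 3 (The Spectral Abscissa).** *For all $(A_0,\dots,A_n)$ outside a proper algebraic subset of $(\mathbb R^{q\times q})^{n+1}$, the GS algorithm applied to (3) almost surely terminates or satisfies $\|x^k\|\to\infty$. If the initial level set is bounded, then $\mathbb E\,T=O(\epsilon^{-\kappa})$, with $\kappa$ depending only on $n$, $m$ and $q$. No restriction is placed on eigenvalue multiplicities or Jordan structure.*

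### 3.2. Sharpness

The flat segments in Theorem 1(c) do occur, and the threshold in Corollary 1(b) cannot be raised.

**Example 1 (A Convex Function without Termination).** Let $\ell>\epsilon$ and $z:=(-2\epsilon,0)$. On $\mathbb R^2$, define
$$
f(x):=|x_2|+\|x-z\|-(x_1+2\epsilon)+\operatorname{dist}(x_1,[0,\ell]).
$$
This function is convex, Lipschitz, coercive and semi-algebraic, and $\operatorname{argmin}f=[0,\ell]\times\{0\}$. Start at $x^0=((\ell-\epsilon)/2,\eta)$ with $\eta>0$. We claim that, for any $m\ge2$ and any $\beta,\gamma\in(0,1)$,
$$
\mathbb P(T<\infty)=O(\eta^{1/3})\qquad\text{as }\eta\downarrow0.
$$

*Proof.* Let $\tau$ be the first index at which the iterate leaves the strip $R:=\{x\mid 0<x_1<\ell-\epsilon\}$. We have $f(x)\ge|x_2|$ everywhere and $f(x)\le2|x_2|$ on $R$. Thus $|x^k_2|\le2\eta$ for all $k$.

Before time $\tau$, every gradient is evaluated at a point $y$ with $-\epsilon<y_1<\ell$ and $y_2\ne0$. Let $\vartheta\in(-\pi/2,\pi/2)$ be the polar angle of $y-z$. Then
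$$
\nabla f(y)=\bigl(-\xi(y),\ \operatorname{sgn}y_2+\sin\vartheta\bigr),\qquad \xi(y):=1-\cos\vartheta+\mathbf 1_{\{y_1<0\}}>0.
$$
All first coordinates are negative, so the algorithm cannot terminate before time $\tau$. Fix $k<\tau$, and write $x=x^k$, $g=g^k$ and $d=-g/\|g\|$.

We first show that the values decay geometrically. By symmetry, assume $x_2>0$. With conditional probability $4^{-m}$, all samples satisfy $y_1>x_1$ and $y_2>x_2$. On this event, both gradient coordinates have fixed signs and increase in modulus with $\vartheta$. So $g$ is the gradient of smallest angle, and that angle is at most the angle of $x-z$. Therefore $g=(0,1)+O(\eta)$ and $d_1>0$.

For $0\le t\le x_2/2$, we likewise have $\nabla f(x+td)=(0,1)+O(\eta)$. If $\eta$ is small, every such $t>0$ is acceptable. Then $t_k\ge\gamma x_2/2$ and $\|g\|\ge1$, so $f(x^{k+1})\le(1-\beta\gamma/4)f(x)$. Since $f$ never increases along the run, there is a $\lambda<1$, independent of $\eta$, with
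$$
\mathbb E\bigl[f(x^k)^{1/3}\,\mathbf 1_{\{k<\tau\}}\bigr]\le\lambda^k(2\eta)^{1/3}. \tag{6}
$$

Next we bound the step for an arbitrary sample. If $\|g\|\ge1$, then $t_k\le\min\{1,f(x)/\beta\}\le(f(x)/\beta)^{1/3}$.

Suppose that $\|g\|<1$. As a boundary point of a polygon, $g$ lies on a segment joining two gradients $v$ and $v'$. Their second coordinates have modulus at least one, so $g$ is interior to the segment. Thus $d\perp v-v'$. Let $\omega$ be the smallest gap between the $m+1$ values of $\xi$. Since $\|v-v'\|\le5$, we get $|d_2|\ge\omega/5$. Acceptability gives $|x_2+t_kd_2|\le f(x)$, so $t_k|d_2|\le2f(x)$. Hence
$$
t_k\le\min\{1,10f(x)/\omega\}\le(10f(x)/\omega)^{1/3}.
$$

The angle of each sample has a uniformly bounded density. Also, the set of angles at which $1-\cos\vartheta$ is within $s$ of a given number has length $O(\sqrt s)$. So the conditional probability that $\omega\le s$ is $O(\sqrt s)$, and the conditional expectation of $\omega^{-1/3}$ is uniformly bounded.

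The conditional expectation of $t_k$ is therefore $O(f(x^k)^{1/3})$. Together with (6), this gives
$$
\mathbb E\sum_{k<\tau}\|x^{k+1}-x^k\|=O(\eta^{1/3}).
$$
Leaving $R$ requires a path of length at least $(\ell-\epsilon)/2$. Markov's inequality proves the claim. ∎

The sample size $m=n$ is also the least possible, although small samples can make termination very slow.

**Proposition 3 (Sample Size).** *Let $n\ge2$, and suppose that the preimage under $\nabla f$ of every null set is null. Allow any $m\ge1$, and let $\nabla f(x)\ne0$. If $m<n$, then $P_m(x,\{0\})=0$. If $m\ge n$, then*
$$
P_m(x,\{0\})\le2^{1-m}\sum_{i=0}^{m-n}\binom{m-1}{i}. \tag{7}
$$

*Proof.* The sampled gradients have an absolutely continuous law. If $m<n$, then they and $\nabla f(x)$ are almost surely linearly independent.

If $m\ge n$, project onto $\nabla f(x)^\perp$. Termination requires the origin to lie in the convex hull of the $m$ projected gradients. By a theorem of Wagner and Welzl [12], $m$ independent points with a common absolutely continuous law in $\mathbb R^l$ contain the origin in their convex hull with probability at most $2^{1-m}\sum_{i=0}^{m-l-1}\binom{m-1}i$. Take $l=n-1$. ∎

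The hypothesis holds for every strongly convex function, since the inverse of its subdifferential is Lipschitz. Take $f(x)=\|x\|+\|x\|^2$ and $\|v\|<1$, so that $\nabla f_v$ never vanishes. With $m<n$, the algorithm almost surely runs forever. With $m=n+1$, it needs at least $2^n/(n+1)$ iterations on average.

For this example with $v=0$, the bound (7) is sharp up to a factor of two as $x\to0$. Indeed, rotational symmetry and Wendel's formula [13] give the limiting probability $2^{-m}\sum_{i=0}^{m-n}\binom mi$. For large $n$, both expressions pass from nearly zero to nearly one around $m=2n$.

Finally, absolute continuity cannot be replaced by the hypothesis of [6] that $f$ be continuous, and $C^1$ on an open set of full measure.

**Example 2 (A Singular Part).** Let $\psi$ be the Cantor function, extended by constants outside $[0,1]$, and put $f(x):=|x-3|+5\psi(x)$. This function satisfies that hypothesis and is directionally Lipschitz. Take $x^0=-1$, $\epsilon\le1$ and $|v|<1/4$. The initial level set of $f_v$ is bounded and lies in $(-\infty,1)$. On $(-\infty,2)$, the derivative of $f_v$ equals $-1-v$ wherever it exists. So the algorithm never terminates.

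Note also that $0$ is a local minimizer of $f$, while $G_0(0)=\{-1\}$. Absolute continuity is therefore needed in the last assertion of [6, Theorem 3] as well.

## 4. Concluding Remarks

For generic data, neither a positive tolerance nor Lipschitz continuity is needed to make gradient sampling stop. Without genericity, a convergent run can fail to stop only at the end of a flat segment, and Example 1 shows that this happens even for convex functions. The absence of elusive points is sufficient for termination but not necessary. For instance, the origin is $\epsilon$-elusive for $x^4+x^3$ when $\epsilon$ is small, yet Corollary 1(c) applies.

Two limitations remain. First, the exponent in Theorem 2(b) comes from quantifier elimination, and we have no realistic estimate of it.

Second, termination certifies that a convex combination of gradients within distance $\epsilon$ is zero. As $\epsilon\downarrow0$, the terminal points therefore accumulate only where $0\in G_0$. For semi-algebraic functions this is Clarke stationarity wherever $f$ is directionally Lipschitz, but in general $G_0$ can be larger than the Clarke subdifferential [3]. Corollary 3 thus proves termination and a polynomial iteration bound for the spectral abscissa at all multiplicities. It does not prove that every limit of terminal points is Clarke stationary.
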